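# NEST-ED: Optimal Edit Distance Certificates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A text classifier can be certified against insertions, deletions and substitutions by voting over randomly thinned copies of its input. If tokens are deleted with probability $p$ and the vote is won by a margin $1-\delta$, the CERT-ED certificate (Huang et al., 2024) has radius $\log_p\frac{1+\delta}{2}$. This never exceeds $\log_p\frac12$, and its successor AdaptDel has the same ceiling. We introduce the NESTed Edit Distance defense (NEST-ED), which keeps the base classifier and the noise but replaces the vote. It certifies any radius, chosen in advance, up to $\frac12\log_p(\delta+\varepsilon)$. A prediction uses $\mathrm{poly}(1/\varepsilon)$ calls to the base classifier, whatever the length of the text, and the remaining work is linear in that length. No classifier, however slow, can guarantee more than $\frac12\log_p\delta$. More generally, we determine up to boundary cases which trade-offs between margin and radius a single classifier can offer, and we attain all of them in polynomial time.

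## 1 Introduction

A few inserted or replaced words can change the output of a spam filter or a fake news detector. Certified defenses rule out all such attacks within a stated budget. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) does so with only black-box access to the model.

For edit distance, the leading smoothing certificates are based on random deletion. Huang et al. (2023) introduced the mechanism, CERT-ED (Huang et al., 2024) gave the multi-class certificate, and AdaptDel (Huang et al., 2025) let the deletion rate vary with the length of the text. CERT-ED and AdaptDel predict by plurality vote, which can be overturned once half of the thinned copies contain an adversarial token. At a deletion rate of 90% this limits the radius to 6. The median radius of CERT-ED is already 6 on two of its five datasets, so a better base classifier cannot raise it.

With unlimited computation there is a way around the vote. Texts that are confidently assigned different labels must be far apart, so one can search for the nearest confident text and return its label. This is minimum-distance decoding, as used by Tramèr (2022). The search ranges over exponentially many texts, and even finding the best tokens to discard is NP-hard. In this paper we show that the full guarantee of the search can be obtained in polynomial time, without locating the edits.

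We make the following contributions:

- We give a polynomial-time classifier, NEST-ED, whose Levenshtein certificate replaces the arithmetic mean $\frac{1+\delta}{2}$ in CERT-ED by the geometric mean $\sqrt\delta$, up to an arbitrarily small slack (Theorem 3). The resulting radius is unbounded as $\delta\to0$.
- We give one inequality that decides, apart from cases of equality, whether a list of margin-based robustness requirements can be met. If it holds, NEST-ED meets them in polynomial time (Theorem 2). If it fails, no method meets them for all base classifiers (Theorem 4).
- We obtain the optimal radius for all seven sets of edit operations considered in CERT-ED, improving six of them (Table 1). We also remove the ceiling for the length-dependent rates of AdaptDel (Corollary 5).

## 2 Edit distance robustness

A text $x$ is a sequence of $|x|$ tokens, and the label set $\mathcal Y$ has $K\ge2$ elements. We use the threat model and conventions of Huang et al. (2024). For $\mathsf o\subseteq\{\mathsf{del},\mathsf{ins},\mathsf{sub}\}$, let $\mathrm{dist}_{\mathsf o}(\bar x,x)$ be the least number of single-token operations from $\mathsf o$ that turn $\bar x$ into $x$. Allowing all three operations gives Levenshtein distance. A classifier $f$ is *certified at $x$ with label $y$ and radius $r$* if

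$$f(\bar x)=y\quad\text{whenever}\quad \mathrm{dist}_{\mathsf o}(\bar x,x)\le r .$$

Our predictions are made by a randomized algorithm $F$. The classifier that we certify is its most likely output, $f(\bar x)=\arg\max_c\Pr[F(\bar x)=c]$. At each text covered by a certificate, $F$ will agree with $f$ with probability at least $1-\alpha$, for a chosen $\alpha\in(0,\frac12)$. Running times count real arithmetic operations, elementary functions and biased coin flips at unit cost.

## 3 Certified robustness via nested smoothing

Section 3.1 recalls deletion smoothing and explains its ceiling. Section 3.2 describes a nested vote that raises the ceiling at exponential cost. Section 3.3 states our main results, which remove that cost. The proofs are in Appendix A.

### 3.1 Randomized deletion smoothing

Let $f_{\mathrm b}$ be an arbitrary base classifier. The mechanism $\phi(x)$ deletes each token of $x$ independently with probability $\psi(x)\in(0,1)$. In the *fixed-rate* case, $\psi(x)=p$ for all $x$. The score of class $y$ is

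$$p_y(x)=\Pr_{z\sim\phi(x)}[f_{\mathrm b}(z)=y].$$

We say that $x$ has *deficit at most $\delta$ for $y$* if $p_y(x)-p_c(x)\ge1-\delta$ for every $c\ne y$. Given a lower bound $\mu_y$ on the top score and an upper bound $\mu_{y'}$ on the runner-up score, we may take

$$\delta=1-\mu_y+\mu_{y'}.$$

In this notation, Theorem 2 of Huang et al. (2024) certifies the plurality vote $\arg\max_c p_c$ with Levenshtein radius $\lfloor\log_p\frac{1+\delta}2\rfloor$.

**The ceiling.** Suppose that $f_{\mathrm b}$ returns $y'$ when it sees a particular token and $y$ otherwise, and that $x$ lacks this token. Then $x$ has deficit $0$. Substituting the token at $r$ positions raises the score of $y'$ to $1-p^r$, so the vote flips once $r>\log_p\frac12$. Substitutions preserve length, so the same example limits AdaptDel to radius $\log_{\psi(x)}\frac12$.

**Searching for the edits.** One could instead look for $r$ tokens whose removal leaves the least dissent. Let the $n$ tokens be the vertices of a graph, let $p=1-1/n$, and let $f_{\mathrm b}$ dissent when the surviving tokens contain an edge. The least dissent is $0$ if the graph has a vertex cover of size $r$, and at least $1/n^2$ otherwise. This optimization is therefore NP-hard even at inverse-polynomial accuracy. Steinke and Steinke (2026) point out the same vertex cover obstacle in differential privacy.

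### 3.2 Nested voting

We generate the noise in $k$ stages. A *layer* of $\bar x$ is a random set of positions that contains each position independently with probability $1-\psi(\bar x)^{1/k}$. Write $\bar x[W]$ for the subsequence at the positions in $W$. For independent layers $W_1,\dots,W_k$, the text $\bar x[W_1\cup\dots\cup W_k]$ has distribution $\phi(\bar x)$. Even when this text almost always contains an adversarial token, a single layer rarely does if $k$ is large.

To compare two classes $y$ and $y'$, define

$$\ell(z)=\tfrac12\left(1-\mathbf 1_{f_{\mathrm b}(z)=y}+\mathbf 1_{f_{\mathrm b}(z)=y'}\right)\in[0,1],\tag{1}$$

and let $\mathrm{clip}(t)=\min\{1,\max\{0,t\}\}$. Fix a rate $p$ and a target radius $R$ such that $\beta=1-p^{R/k}<\frac12$. Start from $h_k(W_1,\dots,W_k)=\ell(\bar x[W_1\cup\dots\cup W_k])$ and remove one layer at a time:

$$h_{j-1}(W_1,\dots,W_{j-1})=\mathrm{clip}\left(\frac{\mathbb E_{W_j}h_j(W_1,\dots,W_j)-\beta}{1-2\beta}\right).\tag{2}$$

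Class $y$ wins the match if $h_0<\frac12$, and otherwise $y'$ wins. The *$k$-stage vote* returns the winner of a knock-out tournament among the classes.

**Proposition 1** ($k$-stage certificate). *If $x$ has deficit at most $\delta$ for $y$ and*

$$R<k\log_p\frac{1+\delta^{1/k}}{2},$$

*then the $k$-stage vote is certified at $x$ with label $y$ and Levenshtein radius $R$.*

For $k=1$ this is the plurality vote with the CERT-ED bound. As $k\to\infty$ the bound tends to $\frac12\log_p\delta$.

**Cost.** Estimating (2) with $N$ samples per expectation takes $N^k$ calls. However, the proof of Proposition 1 uses only two properties of $h_j$: it takes values in $[0,1]$, and it has a small integral over an unknown product set. NEST-ED therefore replaces each $h_j$ by a $[0,1]$-valued copy that has a short explicit description and nearly the same integral over *every* product set. The next stage calls only the copy, so the costs of the stages add up instead of multiplying.

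### 3.3 NEST-ED: Optimal multi-class edit distance certification

Our first result allows any deletion rate $\psi$. Put $T(x)=-\ln\psi(x)$. We call $\bar x$ *$(A,B)$-close to $x$* if the two texts have a common subsequence $z$ with

$$|x|\,T(x)-|z|\,T_*\le A,\qquad |\bar x|\,T(\bar x)-|z|\,T_*\le B,\tag{3}$$

where $T_*=\min\{T(x),T(\bar x)\}$.

For a fixed rate, write $T=-\ln p$. Suppose that $\bar x$ is turned into $x$ by $n_{\mathsf{del}}$ deletions, $n_{\mathsf{ins}}$ insertions and $n_{\mathsf{sub}}$ substitutions. Taking $z$ to be the untouched tokens gives (3) with

$$A=(n_{\mathsf{sub}}+n_{\mathsf{ins}})T,\qquad B=(n_{\mathsf{sub}}+n_{\mathsf{del}})T.\tag{4}$$

A *requirement* is a triple $(A,B,\delta)$ with $A,B\ge0$ and $\delta\in[0,1]$. It *demands $y$ at $\bar x$* if $\bar x$ is $(A,B)$-close to some text that has deficit at most $\delta$ for $y$. A finite list $\mathcal S$ of requirements has *slack* $\varepsilon>0$ if

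$$\delta\,e^{A-B}+\delta'e^{A'-B'}\le 2e^{-B-B'}-2\varepsilon\tag{5}$$

for all $(A,B,\delta),(A',B',\delta')\in\mathcal S$, not necessarily distinct.

**Theorem 2** (General pairwise certificate). *There are a polynomial $P$ and a randomized algorithm, NEST-ED, with the following property. The algorithm receives a list $\mathcal S$ with slack $\varepsilon$, a level $\alpha$, a text $\bar x$ with its rate $\psi(\bar x)$, and oracle access to any base classifier. If some requirement in $\mathcal S$ demands $y$ at $\bar x$, it returns $y$ with probability at least $1-\alpha$. It makes at most*

$$N=K\,|\mathcal S|^2\,P(1/\varepsilon)\,\ln(K|\mathcal S|/\alpha)$$

*calls to the base classifier, all on subsequences of $\bar x$, and performs at most $(|\bar x|+1)N$ other operations.*

The polynomial $P$ is universal. It does not depend on the text, the vocabulary or the deletion rate. Specializing to a fixed rate gives our improvement of the CERT-ED certificate.

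**Theorem 3** (Levenshtein distance certificate). *Fix a deletion probability $p$, an integer $R\ge0$ and $\varepsilon\in(0,p^{2R}]$. Run NEST-ED with the single requirement $(RT,RT,p^{2R}-\varepsilon)$, which takes at most $K\,P(1/\varepsilon)\ln(K/\alpha)$ calls per prediction. The resulting classifier is certified with label $y$ and Levenshtein radius $R$ at every text whose score bounds satisfy*

$$R\le\tfrac12\log_p\left(1-\mu_y+\mu_{y'}+\varepsilon\right).$$

*If the score bounds are statistical, the certificate holds with their joint confidence.*

Certification uses the same two score bounds as CERT-ED, and the base classifier needs no retraining. Moreover,

$$2p^R-1=p^{2R}-(1-p^R)^2 .$$

So for $R\ge1$ and $\varepsilon\le(1-p^R)^2$, every text that CERT-ED certifies at radius $R$ is also certified by Theorem 3.

The next result shows that condition (5) cannot be relaxed.

**Theorem 4** (Optimality). *Fix a deletion probability $p$ and a vocabulary of at least three tokens. Let $a,b,a',b'\ge0$ be integers and let $\delta,\delta'\in[0,1]$ satisfy*

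$$\delta\,p^{b-a}+\delta'p^{b'-a'}>2p^{b+b'}.$$

*Then there are a base classifier and a text at which $(aT,bT,\delta)$ and $(a'T,b'T,\delta')$ demand different labels. In particular, no method certifies a Levenshtein radius $R>\frac12\log_p\delta$ for all base classifiers and all texts of deficit at most $\delta$.*

Table 1 gives the corresponding thresholds for restricted sets of operations.

| Operations $\mathsf o$ | CERT-ED | NEST-ED (optimal) |
|---|---|---|
| any of the four sets containing $\mathsf{sub}$ | $\log_p\frac{1+\delta}2$ | $\frac12\log_p\delta$ |
| $\{\mathsf{del},\mathsf{ins}\}$ | $\log_p\frac1{2-\delta}$ | $\frac12\log_p\frac{\delta}{2-\delta}$ |
| $\{\mathsf{del}\}$ | $\log_p\frac1{2-\delta}$ | $\log_p\delta$ |
| $\{\mathsf{ins}\}$ | $\log_p\delta$ | $\log_p\delta$ |

*Table 1: Radii before rounding, for deficit $\delta\in(0,1)$. Every integer radius strictly below the last column is attained, and none strictly above it can be guaranteed. The first three rows are strict improvements.*

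**Several radii at once.** One classifier can certify Levenshtein radius $r$ at deficit $\delta_r$, simultaneously for $r=0,\dots,R$, if

$$\delta_r+\delta_{r'}<2p^{r+r'}\quad\text{for all }r,r'.\tag{6}$$

This is Theorem 2 for the list $(rT,rT,\delta_r)$. By Theorem 4, it is impossible if any of these inequalities is strictly reversed. For example, $\delta_r=2p^{r+R}-p^{2R}-\varepsilon$ has slack $\varepsilon$, because $(p^r-p^R)(p^{r'}-p^R)\ge0$. This choice keeps the guarantee of Theorem 3 and adds smaller certificates for less confident texts.

Condition (6) also explains the CERT-ED bound. If every text with a positive margin must receive its plurality label, then $\delta_0\to1$, which forces $\delta_r\le2p^r-1$. Any improvement must give up that promise on texts with very small margins.

**Length-dependent rates.** The experiments of Huang et al. (2025) run AdaptDel with $\psi(x)=\max\{p_{\mathrm{lb}},1-\kappa/|x|\}$, where $p_{\mathrm{lb}}\in(0,1)$ and $\kappa>0$.

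**Corollary 5.** *Use this rate, fix $\lambda>0$ and $\varepsilon\in(0,e^{-2\lambda}]$, and run NEST-ED with the single requirement $(\lambda,\lambda,e^{-2\lambda}-\varepsilon)$. Let $x$ have length $n$ and deficit at most $e^{-2\lambda}-\varepsilon$ for $y$. Then the classifier is certified at $x$ with label $y$ for every Levenshtein radius $r$ such that*

$$r\le\frac{\lambda(n-\kappa)}{\kappa+\lambda}\qquad\text{and}\qquad n-r\ge\frac{\kappa}{1-p_{\mathrm{lb}}}.$$

At these lengths, the ceiling of Section 3.1 limits AdaptDel to $(n/\kappa)\ln2$, however small the deficit.

## 4 Numerical comparison

This section evaluates the formulas above. We have not run new experiments.

| $p$ | $\delta$ | CERT-ED | 2 stages | 3 stages | NEST-ED |
|---|---|---|---|---|---|
| 0.90 | 0.2 | 4 | 6 | 6 | **7** |
| 0.90 | 0.02 | 6 | 10 | 12 | **18** |
| 0.90 | 0.002 | 6 | 12 | 16 | **29** |
| 0.95 | 0.2 | 9 | 12 | 13 | **15** |
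| 0.95 | 0.02 | 13 | 21 | 26 | **38** |
| 0.95 | 0.002 | 13 | 25 | 33 | **60** |

*Table 2: Largest certifiable Levenshtein radius, with $\varepsilon=10^{-4}$ for NEST-ED. A unanimous vote of 4000 samples gives $\delta<0.002$ at 95% confidence.*

**Published models.** Huang et al. (2024) report a median radius of 6 at $p=0.9$ on both Spam-assassin and LUN. At least half of these test texts therefore have $\delta\le2(0.9)^6-1<0.063$. Since $0.9^{26}>0.064$, Theorem 3 certifies all of those texts at radius 13 with the same base classifier. The same calculation turns the median of 8 on SatNews into at least 10. The medians of 2 on AG-News and IMDB are too small to imply a gain.

**AdaptDel.** Take $n=500$, $\kappa=25$, $p_{\mathrm{lb}}=0.9$ and $\delta=0.002$. The ceiling for AdaptDel is 13, while Corollary 5 with $\varepsilon=10^{-4}$ gives radius 52.

## 5 Related work

### 5.1 Certificates for text

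Masking certifies against substitutions (Levine and Feizi, 2020; Zeng et al., 2023). Deletion extends this to edit distance (Huang et al., 2023, 2024, 2025), and our Lemma 6 is a staged form of the common subsequence argument in those papers. Zargarbashi et al. (2026) use the CERT-ED bounds within cheaper certificates that hold marginally. Rocamora et al. (2025) certify Levenshtein distance through Lipschitz bounds, which restricts the architecture of the model.

### 5.2 Aggregation beyond the vote

Tramèr (2022) converts detection at radius $2R$ into classification at radius $R$ by an inefficient search. The same decoding principle accounts for the factor $\frac12$ in our radius. Our contribution is to reach this radius in polynomial time.

PatchCleanser (Xiang et al., 2022) enumerates pairs of masks, which is feasible because an image patch has few possible locations. Black-box privacy wrappers (Linder et al., 2025; Steinke and Steinke, 2026) search for small sets of records that explain all dissenting evaluations, and they have no general polynomial time bound. Brown et al. (2026) obtain polynomial time for monotone statistics. We make no assumption on the base classifier.

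### 5.3 Algorithmic tools

Letting the adversary choose its bad event afresh at each stage of (2) resembles rectangular uncertainty in robust dynamic programming (Iyengar, 2005). Approximating a function on all product sets is the goal of weak regularity (Frieze and Kannan, 1999), and we keep the approximation bounded by boosting, following Trevisan et al. (2009). The sweep in Lemma 8 adapts the matrix product state learner of Cramer et al. (2010), whose agnostic form is due to Bakshi et al. (2025); see also Oseledets (2011). We claim no novelty for these tools, and we prove the versions that we need.

## 6 Conclusion

We determined how large an edit distance certificate can be derived from the margin of a deletion-smoothed classifier. The answer is $\frac12\log_p\delta$, which exceeds the CERT-ED radius for every $\delta<1$ and has no ceiling. Polynomial time costs only an arbitrarily small slack in the margin, both for this radius and for every other feasible trade-off between margin and radius.

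## 7 Ethical considerations

This work is theoretical and uses no data. A certificate shows that a prediction is stable under edits. It does not show that the prediction is correct.

## 8 Limitations

NEST-ED is not yet practical. Our unoptimized analysis gives $O(\varepsilon^{-45})$ calls for one comparison of two classes. The two-stage vote is much simpler and already doubles the ceiling, but we have not tested it. The requirements must be fixed before prediction, and large radii sacrifice guarantees for texts with small margins. Theorem 4 shows that this trade-off is unavoidable. Finally, our optimality claim concerns fixed-rate certificates that depend only on the margin. More information about the text or the model could give larger radii, and we do not claim that Corollary 5 is optimal.

## A Proofs for Section 3

We first analyze the nested vote, then construct the copies, and then combine the two.

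### A.1 Layers and clipping

The marks in the next lemma are used only in the analysis. The algorithm never sees them.

**Lemma 6.** *Let $\bar x$ be $(A,B)$-close to $x$. A layer of $\bar x$ can be generated together with a mark, good or bad, so that $\Pr[\text{good}]=e^{-B/k}$ and the following holds. For $k$ independent marked layers and every function $g\ge0$,*

$$\mathbb E\left[g(\bar x[W_1\cup\dots\cup W_k])\,\mathbf 1_{\text{all good}}\right]\le e^{A-B}\,\mathbb E_{\phi(x)}\,g .$$

*Proof.* Fix an embedding in $\bar x$ of the subsequence $z$ from (3). Attach independent Poisson variables to the positions of $\bar x$ as follows. A position of $z$ gets a *shared* variable of mean $T_*/k$ and a *private* variable of mean $(T(\bar x)-T_*)/k$. Every other position gets a private variable of mean $T(\bar x)/k$. The positions that have a nonzero variable form a layer.

By (3), the private means sum to at most $B/k$. Add one more private variable, attached to no position, to make the sum exactly $B/k$. Mark the layer good if all private variables are zero. This has probability $e^{-B/k}$.

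Let $Q$ be the distribution of $z$ after each token is deleted independently with probability $e^{-T_*}$. Given that all $k$ layers are good, $\bar x[W_1\cup\dots\cup W_k]$ has distribution $Q$. The left-hand side therefore equals $e^{-B}\mathbb E_Qg$. The same construction for $x$, with $A$ in place of $B$, gives $\mathbb E_{\phi(x)}g\ge e^{-A}\mathbb E_Qg$. ∎

**Lemma 7.** *Let $\beta,\beta'\ge0$ with $s=1-\beta-\beta'>0$. Let $H$ be a random variable in $[0,1]$, and put $v=\mathrm{clip}((\mathbb EH-\beta)/s)$. For every event $E$:*

1. *if $\Pr[E]\ge1-\beta$, then $sv\le\mathbb E[H\mathbf 1_E]$;*
2. *if $\Pr[E]\ge1-\beta'$, then $s(1-v)\le\mathbb E[(1-H)\mathbf 1_E]$.*

*Proof.* For the first claim, $sv\le\max\{0,\mathbb EH-\beta\}\le\mathbb E[H\mathbf 1_E]$. The second follows in the same way from $1-v=\mathrm{clip}((\mathbb E[1-H]-\beta')/s)$. ∎

**Proof of Proposition 1.** Put $s=1-2\beta=2p^{R/k}-1$. The hypothesis says that $s>\delta^{1/k}$. Let $\bar x$ be within distance $R$ of $x$. By (4) it is $(RT,RT)$-close to $x$, so Lemma 6 provides marks with $\Pr[\text{good}]=1-\beta$.

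Consider the match of $y$ against any $y'$, and set $m_j=\mathbb E[h_j\mathbf 1_{W_1,\dots,W_j\text{ good}}]$. Lemma 7, applied conditionally on the first $j-1$ marked layers, gives $s\,m_{j-1}\le m_j$. By Lemma 6 and (1),

$$s^kh_0\le m_k\le\mathbb E_{\phi(x)}\ell\le\delta/2<s^k/2 .$$

Hence $h_0<\frac12$. Exchanging the two classes replaces each $h_j$ by $1-h_j$, so $y$ wins the match in either order. It therefore wins the tournament. ∎

### A.2 Copies that preserve all product sets

Write $[M]=\{1,\dots,M\}$. Inner products and norms of functions on $[M]^d$ refer to the uniform probability measure. A *box* is a set $I=I_1\times\dots\times I_d\subseteq[M]^d$. In this subsection $\xi,\zeta\in(0,1)$, and "polynomial" means bounded by a universal polynomial in $M,d,1/\xi,1/\zeta$.

**Lemma 8.** *Given oracle access to $G:[M]^d\to[-1,1]$, one can construct in polynomial time a subspace $U\subseteq L^2([M]^d)$ and a function $u\in U$. The norm of $u$ and any value of $u$ can be computed in polynomial time without the oracle. With probability at least $1-\zeta$, the orthogonal projection $\Pi$ onto $U$ satisfies*

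$$\|u-\Pi G\|\le\xi/8,\qquad|\langle G-\Pi G,\mathbf 1_I\rangle|\le\xi/4\quad\text{for every box }I .$$

*Proof.* Put $\tau=\xi^2/(48d^2)$ and $D=\lfloor1/\tau\rfloor$. Starting from $U_0=\mathbb R$, we construct subspaces $U_j\subseteq L^2([M]^j)$ of dimension at most $D$, each with an orthonormal basis.

*One step.* Let $V_j=U_{j-1}\otimes L^2([M])$. Multiplying the basis of $U_{j-1}$ by the functions $\sqrt M\,\mathbf 1_{i_j=c}$, for $c\in[M]$, gives an orthonormal basis of $V_j$ with $m\le MD$ elements. We identify elements of $V_j$ with their coordinate vectors. Let $e(i)\in\mathbb R^m$ list the values of the basis at $i\in[M]^j$, so that $\mathbb E_i|e(i)|^2=m$. For $\omega\in[M]^{d-j}$ define

$$\gamma(\omega)=\mathbb E_i[G(i,\omega)e(i)],\qquad C=\mathbb E_\omega[\gamma(\omega)\gamma(\omega)^{\mathsf T}].$$

The matrix $C$ is positive semidefinite, and Bessel's inequality gives $\operatorname{tr}C\le\|G\|^2\le1$.

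For independent uniform $i,i',\omega$, the matrix $G(i,\omega)G(i',\omega)e(i)e(i')^{\mathsf T}$ has mean $C$ and expected squared Frobenius norm at most $m^2$. Average $\lceil4(d+1)(MD)^2/(\tau^2\zeta)\rceil$ fresh samples of it and symmetrize. By Markov's inequality, the result is within $\tau/2$ of $C$ in Frobenius norm, except with probability $\zeta/(d+1)$. Assume that this estimate succeeds.

Each rotation of the classical Jacobi method multiplies the squared off-diagonal Frobenius norm by at most $1-2/(m(m-1))$ when $m\ge2$ (Golub and Van Loan, 2013). So $O(m^2\ln(1/\tau))$ rotations reduce this norm to at most $\tau/2$. Discarding the off-diagonal part yields a matrix $\widehat C$ with a known orthonormal eigenbasis and $\|\widehat C-C\|_{\mathrm F}\le\tau$.

Let $U_j$ be spanned by the eigenvectors of $\widehat C$ with eigenvalue above $2\tau$. By Weyl's inequality, $C$ has at least $\dim U_j$ eigenvalues above $\tau$, so $\dim U_j\le D$. (If the estimate has failed, we keep at most $D$ eigenvectors, so the time bound always holds.) Moreover,

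$$v^{\mathsf T}Cv\le3\tau\|v\|^2\quad\text{for all }v\in V_j\text{ orthogonal to }U_j.\tag{7}$$

*Boxes.* Let $U=U_d$, and let $P_j$ be the orthogonal projection onto $U_j\otimes L^2([M]^{d-j})$. Then $P_0$ is the identity, $P_d=\Pi$, and $P_{j-1}$ projects onto $V_j\otimes L^2([M]^{d-j})$.

Splitting a box after coordinate $j$ gives $\mathbf 1_I=\chi\otimes\chi'$ with $\|\chi\|,\|\chi'\|\le1$. Hence $(P_{j-1}-P_j)\mathbf 1_I=v\otimes\chi'$, where $v\in V_j$ is orthogonal to $U_j$ and $\|v\|\le1$. By Cauchy–Schwarz and (7),

$$|\langle G,v\otimes\chi'\rangle|=\left|\mathbb E_\omega[\chi'(\omega)\,v^{\mathsf T}\gamma(\omega)]\right|\le\sqrt{v^{\mathsf T}Cv}\le\sqrt{3\tau}=\frac{\xi}{4d}.$$

Summing over $j$ gives $|\langle G-\Pi G,\mathbf 1_I\rangle|=|\langle G,(P_0-P_d)\mathbf 1_I\rangle|\le\xi/4$.

*The function $u$.* Estimate the inner products of $G$ with the basis of $U$ from $n_1=\lceil64(d+1)D/(\xi^2\zeta)\rceil$ fresh uniform points, and let $u$ have these estimates as coefficients. Each estimate is unbiased with variance at most $1/n_1$, so $\mathbb E\|u-\Pi G\|^2\le D/n_1$. Thus $\|u-\Pi G\|\le\xi/8$ except with probability $\zeta/(d+1)$. A union bound over the $d+1$ estimates gives total failure probability at most $\zeta$.

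The norm of $u$ is the norm of its coefficient vector. At any point, the values of the basis of $U_j$ are obtained from those of $U_{j-1}$ by multiplying by a stored matrix of size at most $D\times D$. Hence $u$ can be evaluated in $O(dD^2)$ operations. ∎

**Lemma 9.** *Given oracle access to $h:[M]^d\to[0,1]$, one can construct in polynomial time a function $\tilde h:[M]^d\to[0,1]$ that can be evaluated in polynomial time without the oracle. With probability at least $1-\zeta$,*

$$|\langle h-\tilde h,\mathbf 1_I\rangle|\le\xi\quad\text{for every box }I.$$

*Proof.* Start with $w=0$ and run at most $L=\lfloor8/\xi^2\rfloor+1$ rounds. In each round, apply Lemma 8 to $G=h-\mathrm{clip}(w)$ with failure probability $\zeta/L$. If $\|u\|<\xi/2$, stop. Otherwise replace $w$ by $w+u$. Return $\tilde h=\mathrm{clip}(w)$. Since $w$ is a sum of at most $L$ stored functions, the time bounds hold.

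Assume that every application of Lemma 8 succeeds. If the stopping rule is triggered, then $\|\Pi G\|\le5\xi/8$, and so $|\langle G,\mathbf 1_I\rangle|\le5\xi/8+\xi/4\le\xi$ for every box.

To see that the rule is triggered, define

$$\rho(t)=\max_{c\in[0,1]}(ct-c^2/2),\qquad\Phi(w)=\mathbb E[\rho(w)-hw].$$

Then $\Phi(0)=0$, and choosing $c=h$ pointwise shows that $\Phi\ge-\frac12$. The derivative $\rho'=\mathrm{clip}$ is 1-Lipschitz and $u\in U$, so

$$\Phi(w+u)-\Phi(w)\le-\langle G,u\rangle+\tfrac12\|u\|^2=\tfrac12\|u-\Pi G\|^2-\tfrac12\|\Pi G\|^2 .$$

In a round that does not stop, $\|\Pi G\|\ge3\xi/8$, so $\Phi$ falls by at least $\xi^2/16$. There are therefore at most $8/\xi^2<L$ such rounds. ∎

### A.3 The NEST-ED algorithm

The basic step is a *duel* between two classes, each supported by one requirement.

**Lemma 10.** *Let $\sigma=(A,B,\delta)$ and $\sigma'=(A',B',\delta')$ satisfy (5), and let $y\ne y'$. There is an algorithm that uses $\mathrm{poly}(1/\varepsilon)$ calls and $(|\bar x|+1)\,\mathrm{poly}(1/\varepsilon)$ operations, such that:*

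1. *if $\sigma$ demands $y$ at $\bar x$, it returns $y$ with probability at least $\frac34$;*
2. *if $\sigma'$ demands $y'$ at $\bar x$, it returns $y'$ with probability at least $\frac34$.*

*Proof.* Set

$$\eta=\frac\varepsilon8,\qquad k=\left\lceil\frac1\eta\right\rceil,\qquad M=\left\lceil\frac{3k^3}{\eta^2}\right\rceil,\qquad\xi=\frac\eta k,\qquad\zeta=\frac1{12k},$$

$$\beta=\frac{B+\eta}k,\qquad\beta'=\frac{B'+\eta}k,\qquad s=1-\beta-\beta',\qquad t=\frac{\delta e^{A-B}}2,\qquad t'=\frac{\delta'e^{A'-B'}}2 .$$

Condition (5) reads $t+t'+8\eta\le e^{-B-B'}$. In particular $B+B'\le\ln(1/\varepsilon)$, so $\Lambda=B+B'+2\eta<k$ and $s=1-\Lambda/k>0$. We have $e^{\Lambda}s^k\ge(1-\Lambda^2/k^2)^k\ge1-\Lambda^2/k$ and $\Lambda^2e^{-\Lambda}\le1$. Hence

$$s^k\ge e^{-\Lambda}-\eta\ge e^{-B-B'}-3\eta\ge t+t'+5\eta.\tag{8}$$

*Algorithm.*

1. Draw independent layers $W_{j,c}$ of $\bar x$ for $j\in[k]$ and $c\in[M]$. With $\ell$ as in (1), they define an oracle on $[M]^k$:
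$$h_k(i_1,\dots,i_k)=\ell\left(\bar x[W_{1,i_1}\cup\dots\cup W_{k,i_k}]\right).$$
2. For $j=k,\dots,1$, apply Lemma 9 to $h_j$ with parameters $\xi,\zeta$ to obtain $\tilde h_j$. This defines an oracle on $[M]^{j-1}$:
$$h_{j-1}(i)=\mathrm{clip}\left(\frac{\frac1M\sum_{c=1}^M\tilde h_j(i,c)-\beta}{s}\right).$$
3. Return $y$ if $s^kh_0\le t+2\eta$, and return $y'$ otherwise.

*Cost.* Drawing the layers takes $O(kM(|\bar x|+1))$ operations. A query to $h_k$ takes one call to $f_{\mathrm b}$ and $O(k(|\bar x|+1))$ operations. A query to $h_{j-1}$ takes $M$ evaluations of $\tilde h_j$. By Lemma 9, their cost is bounded by a fixed polynomial in $1/\varepsilon$, regardless of how $h_j$ was computed. Summing over the $k$ stages gives the stated bounds.

*First claim.* Suppose that $\sigma$ demands $y$ through a text $x$, so that $\mathbb E_{\phi(x)}\ell\le\delta/2$. Mark the layers as in Lemma 6. Let $I_j=\{c:W_{j,c}\text{ is good}\}$, and put

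$$m_j=\langle h_j,\mathbf 1_{I_1\times\dots\times I_j}\rangle,\qquad m_0=h_0 .$$

Each of the following events fails with probability at most $\frac1{12}$.

- *For all $j$, $|I_j|\ge(1-\beta)M$.* The fraction $|I_j|/M$ has mean $e^{-B/k}\ge1-B/k$ and variance at most $1/(4M)$. Chebyshev's inequality and a union bound give failure probability at most $k^3/(4M\eta^2)\le\frac1{12}$.
- *$m_k\le t+\eta$.* By Lemma 6, $\mathbb E\,m_k\le t$. The quantity $m_k$ is an average of $[0,1]$-valued terms indexed by $[M]^k$. Two terms are independent unless their indices agree in some coordinate, which happens for at most a fraction $k/M$ of pairs. So $\operatorname{Var}m_k\le k/M$, and the failure probability is at most $k/(M\eta^2)\le\frac1{12}$.
- *All $k$ applications of Lemma 9 succeed.* Each fails with probability at most $\zeta$, conditionally on the past.

Assume that all three events occur. Apply Lemma 7(1) to $H=\tilde h_j(i,\cdot)$ and $E=I_j$, and integrate over $i\in I_1\times\dots\times I_{j-1}$. Since Lemma 9 covers all boxes at once,

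$$s\,m_{j-1}\le\langle\tilde h_j,\mathbf 1_{I_1\times\dots\times I_j}\rangle\le m_j+\xi .$$

As $s\le1$, iterating gives $s^kh_0\le m_k+k\xi\le t+2\eta$. The algorithm returns $y$.

*Second claim.* Suppose that $\sigma'$ demands $y'$ through $x'$, so that $\mathbb E_{\phi(x')}[1-\ell]\le\delta'/2$. Repeat the argument with the marks for $x'$, the functions $1-h_j$ and $1-\tilde h_j$, and Lemma 7(2). With probability at least $\frac34$ we obtain $s^k(1-h_0)\le t'+2\eta$. By (8), $s^kh_0\ge t+3\eta$, and the algorithm returns $y'$. ∎

**Proof of Theorem 2.** Repeat each duel $O(\ln(K|\mathcal S|/\alpha))$ times with fresh randomness and take the majority. By Hoeffding's inequality, this reduces its error probability to $\alpha/(K|\mathcal S|^2)$.

A *match* between an ordered pair of classes $(y,y')$ consists of one such duel for each $(\sigma,\sigma')\in\mathcal S^2$. Class $y$ wins if there is a $\sigma$ such that, for all $\sigma'$, the duel $(\sigma,\sigma')$ returns $y$. Otherwise $y'$ wins. NEST-ED plays a knock-out tournament of $K-1$ matches and returns the winner.

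With probability at least $1-\alpha$, no duel that is played violates the conclusions of Lemma 10. On this event, consider a match $(y,y')$. If some $\sigma$ demands $y$, then all duels $(\sigma,\cdot)$ return $y$, so $y$ wins. If some $\sigma'$ demands $y'$, then all duels $(\cdot,\sigma')$ return $y'$, so $y'$ wins. A demanded class thus wins each of its matches, and hence the tournament. The cost follows by counting duels. ∎

**Proof of Theorem 3.** The requirement $(RT,RT,p^{2R}-\varepsilon)$, paired with itself, satisfies (5) with equality. The hypothesis says that $1-\mu_y+\mu_{y'}\le p^{2R}-\varepsilon$. So whenever the score bounds at a text $x$ are valid, $x$ has deficit at most $p^{2R}-\varepsilon$ for $y$. By (4), every $\bar x$ within Levenshtein distance $R$ is $(RT,RT)$-close to $x$. Theorem 2 gives $\Pr[F(\bar x)=y]\ge1-\alpha>\frac12$, so $f(\bar x)=y$. ∎

### A.4 Optimality

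**Proof of Theorem 4.** Use three tokens $\mathtt 0,\mathtt 1,\mathtt 2$, with exponents denoting repetition. For an integer $m$, let

$$\bar x=\mathtt 2^{b}\,\mathtt 1^{b'}\,\mathtt 0^m,\qquad x=\mathtt 1^{a+b'}\,\mathtt 0^m,\qquad x'=\mathtt 2^{b+a'}\,\mathtt 0^m .$$

The subsequence $\mathtt 1^{b'}\mathtt 0^m$ shows that $\bar x$ is $(aT,bT)$-close to $x$. The subsequence $\mathtt 2^b\mathtt 0^m$ shows that it is $(a'T,b'T)$-close to $x'$.

Fix classes $y\ne y'$ and an integer $J$. Let $f_{\mathrm b}$ return $y$ on texts containing $\mathtt 1$, and $y'$ on texts containing $\mathtt 2$ but not $\mathtt 1$. On any other text, let it return $y'$ if the length is below $J$, and $y$ otherwise. Put $\theta=\Pr[\mathrm{Bin}(m,1-p)<J]$. Then

$$p_{y'}(x)=\theta\,p^{a+b'},\qquad p_y(x')=(1-\theta)\,p^{a'+b}.$$

No other class occurs, so the deficits of $x$ for $y$ and of $x'$ for $y'$ are twice these numbers. It suffices to arrange $\theta_-\le\theta\le\theta_+$, where

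$$\theta_-=1-\tfrac12\delta'p^{-a'-b}\le1,\qquad\theta_+=\tfrac12\delta\,p^{-a-b'}\ge0 .$$

The hypothesis is exactly $\theta_-<\theta_+$. If $\theta_+\ge1$, take $J=m+1$. If $\theta_-\le0$, take $J=0$. Otherwise choose $m$ so large that every atom of the binomial distribution is smaller than $\theta_+-\theta_-$. Some $J$ then places $\theta$ in the interval.

For the last assertion, take $a=b=a'=b'=R$ and $\delta'=\delta>p^{2R}$. Then $\bar x$ is within $R$ substitutions of both $x$ and $x'$, so no classifier is certified at both with radius $R$. ∎

### A.5 Restricted operations and length-dependent rates

**Proof of Table 1.** Write $(a,b)$ for the requirement $(aT,bT,\delta)$. A finite list of these has positive slack exactly when $\delta(p^{-a-b'}+p^{-a'-b})<2$ for all pairs in the list. By (4), the following lists cover radius $r$.

- If $\mathsf{sub}\in\mathsf o$, use $(r,r)$. The condition is $\delta<p^{2r}$.
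- For $\{\mathsf{del}\}$ use $(0,r)$, and for $\{\mathsf{ins}\}$ use $(r,0)$. In both cases the condition is $\delta<p^r$.
- For $\{\mathsf{del},\mathsf{ins}\}$, use $(a,r-a)$ for $0\le a\le r$. The numbers $a+b'$ and $a'+b$ sum to $2r$, so by convexity the worst pair is $(r,0),(0,r)$. The condition is $\delta(1+p^{-2r})<2$, that is, $p^{2r}>\delta/(2-\delta)$.

If a condition is strictly reversed, apply the construction of Theorem 4 to the worst pair. There $x$ is obtained from $\bar x$ by replacing a block of length $b$ with one of length $a$, and likewise for $x'$. For the pairs $(r,r)$, $(0,r)$ and $(r,0)$, this takes $r$ substitutions, deletions and insertions respectively. So only allowed operations are used.

The strict improvements follow from $\sqrt\delta<\frac{1+\delta}2$ and $\delta(2-\delta)<1$. ∎

**Proof of Corollary 5.** The requirement has slack $\varepsilon$, so it suffices to show that every $\bar x$ within distance $r$ is $(\lambda,\lambda)$-close to $x$. Let $n_-\le n_+$ be the lengths of the two texts. They have a common subsequence of length $c\ge n_+-r$.

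Both lengths are at least $n-r\ge\kappa/(1-p_{\mathrm{lb}})$. At any length $m$ in this range, $T$ equals

$$T_m=\ln\frac m{m-\kappa}\le\frac\kappa{m-\kappa},\qquad\text{with}\qquad-\frac{\mathrm dT_m}{\mathrm dm}=\frac{\kappa}{m(m-\kappa)}.$$

Thus $T_*=T_{n_+}$. For the longer text, the left-hand side in (3) is $(n_+-c)T_{n_+}\le r\kappa/(n_--\kappa)$. For the shorter text it is

$$(n_--c)T_{n_+}+n_-(T_{n_-}-T_{n_+})\le\frac{(n_--c)\kappa+(n_+-n_-)\kappa}{n_--\kappa}\le\frac{r\kappa}{n_--\kappa}.$$

Both are at most $r\kappa/(n-r-\kappa)$, which is at most $\lambda$ because $r(\kappa+\lambda)\le\lambda(n-\kappa)$. Theorem 2 completes the proof. ∎
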